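# Sharp Spectral Limits on Formation Tracking of Minimum-Phase SISO Agents Against Unbounded FDI Sensor Attacks with Bounded Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resilient formation controllers are often designed for false data injection (FDI) sensor attacks that may grow without bound but have a bounded derivative. This paper determines the cost of such attacks in terms of the follower's poles. Consider a stabilizable single-output follower, with $(A,CA)$ observable, that has $n\ge1$ poles in the closed right half-plane. Let $\theta$ be twice the sum of their reciprocals and $\rho$ the largest modulus of a reciprocal. If the $m$th derivative of the attack is bounded by $\varepsilon$, the optimal uniform ultimate bound for attack identification, over all deterministic causal schemes, has the form $\varepsilon D^m/m!$. The same number bounds the formation tracking error from below. It is the optimal tracking bound for single-input single-output (SISO) minimum-phase followers with an exponentially convergent leader estimate. We prove that, for every $\eta\in(0,1)$ and some $c=c(m,\eta)$,
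$$(1-\eta)\theta-c\rho\ \le\ D\ \le\ (1+\eta)\Big(\theta+\frac{\rho}{\pi}\ln n\Big)+c\rho .$$
An explicit family of followers, with poles placed by quadratic residues, attains both terms of the upper bound simultaneously as $n\to\infty$. We also show that the exact tracking asserted by Feng and Hu is impossible for every non-Hurwitz follower satisfying their assumptions.

**Index Terms.** Output formation tracking, unbounded attacks, fundamental limitations, unstable poles, exponential sums.

## I. Introduction

Output formation tracking asks heterogeneous followers to hold a time-varying shape around a leader. Each follower relies on its own sensors, and an adversary who corrupts them can imitate a free motion of the plant [2]. Some restriction on the attack is therefore needed. Feng and Hu [1] bound only its derivative, by an unknown constant, and assert exponential tracking over unreliable digraphs. Recent works bound the error of particular observers and controllers, under bounded-rate attacks [3] or in the peak norm [4]. They do not determine what the best scheme can achieve.

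For one given plant, optimal peak gains can be expressed by $L^1$ duality [5] and optimal recovery [6]. Such formulas do not show how the optimum depends on the poles. Poisson and Bode integrals [7], [8] give explicit constraints, but on frequency responses of linear loops.

The closest quantitative results come from analysis. Bohr's inequality [9] treats poles on the imaginary axis. The discrete-time analogue of our problem is to bound the resolvent of a power-bounded $n\times n$ matrix on the unit circle [10], [11]. The estimates in [12, Theorem 8] have order $n/\mathrm{dist}$ in general and $\sqrt n/\mathrm{dist}$ for unimodular spectra, where dist is the distance to the spectrum. The sharp constant in Schäffer's related inequality, at the center of the disc, is found in [13].

The contributions of this paper are as follows.

- For single-output followers, we prove the two-sided law in the abstract (Theorem 2). The unstable poles act as a dead time $D$. At fixed $\theta$ and $\rho$, their number can add at most about $(\rho/\pi)\ln n$ to it, for every derivative order $m$.
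- We construct minimum-phase SISO followers that attain $\theta+(\rho/\pi)\ln n$ asymptotically, for every balance of the two terms (Theorem 3 and Corollary 1). The logarithmic term can be present when $\theta\to0$, and a vanishing displacement of the poles can remove it.
- For any number of outputs and leaders, we show that exact tracking fails whenever a follower is not Hurwitz (Theorem 4). Thus Proposition 2 and Theorems 2 and 4 of [1] do not hold as stated.

To our knowledge, the logarithmic term and its constant are new. The reduction in Theorem 1 adapts the standard arguments of [5], [6]. The upper bound uses a half-plane form of Nikolski's dilation of a Blaschke product [14], also used in [11], [12]. Spectra with square-root cancellation were used for Schäffer's problem by Bourgain (in [15]) and Queffélec [16]. Our frequency pattern is of Erdős–Turán type [17].

Section II formulates the problem. Section III proves the spectral law and its sharpness. Section IV treats several outputs and leaders, Section V gives examples, and Section VI concludes.

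## II. Preliminaries and Problem Formulation

### A. Mathematical Preliminaries

*Notation:* $\hat k(s)=\int_0^\infty k(t)e^{-st}dt$, and $\|f\|_\infty$ is the supremum over $t\ge0$. We write $X\lesssim Y$ for $X\le cY$; each proof says what $c$ may depend on. Three classical facts are used.

**(F1)** (Carlson–Beurling.) If $g$ has Fourier transform $G\in H^1(\mathbb R)$, then $\|g\|_1\lesssim\|G\|_2^{1/2}\|G'\|_2^{1/2}$ with an absolute constant.

**(F2)** Let $V$ be analytic and bounded on $\operatorname{Re}s\ge0$. Dividing $V$ by a finite Blaschke product formed from its zeros preserves the bound. Moreover, for $y>0$,
$$\ln|V(y)|\le\frac1\pi\int_{\mathbb R}\frac{y\ln|V(i\omega)|}{y^2+\omega^2}\,d\omega .$$

**(F3)** (Bohr [9].) A finite sum $F(t)=\sum_j c_je^{i\nu_jt}$ with real $|\nu_j|\ge1$ satisfies $\|F\|_\infty\le\frac\pi2\|F'\|_\infty$. By almost periodicity, the suprema over $\mathbb R$ and over $t\ge0$ agree.

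### B. Heterogeneous Linear Multi-Agent Systems

We fix one follower and drop its index. The follower, the leader and the formation generator are
$$\dot x=Ax+Bu,\ \ y=Cx\in\mathbb R^p;\qquad \dot x_0=A_0x_0,\ \ y_0=C_0x_0;\qquad \dot h=A_hh,\ \ y_h=C_hh .$$
The tracking error is $e=y-y_h-y_0$, and $P(s)=C(sI-A)^{-1}B$. We take $p=1$ until Section IV.

**Assumption 1.** As in [1], $(A,B)$ is stabilizable, $(A,CA)$ is observable, and the regulator equations
$$XA_0=AX+BU,\quad CX=C_0,\qquad X_hA_h=AX_h+BU_h,\quad CX_h=C_h$$
are solvable.

It follows that $(A,C)$ is observable and $A$ is invertible. Let $\Lambda$ be the multiset of eigenvalues of $A$ with $\operatorname{Re}\lambda\ge0$, and suppose that it is nonempty. Put
$$n=|\Lambda|,\qquad \rho=\max_{\lambda\in\Lambda}\frac1{|\lambda|},\qquad \theta=2\sum_{\lambda\in\Lambda}\frac1\lambda=\sum_{\lambda\in\Lambda}\frac{2\operatorname{Re}\lambda}{|\lambda|^2}.$$
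A *spectrum* means any finite nonempty self-conjugate multiset in $\{\operatorname{Re}s\ge0\}\setminus\{0\}$. Every spectrum arises from the SISO follower $P(s)=1/\prod_{\lambda\in\Lambda}(s-\lambda)$, which has no zeros and satisfies Assumption 1.

### C. Unreliable Communication Network

Our lower bounds hold even with perfect communication. The upper bound on tracking needs only the following property, which the leader estimator of [1] is designed to provide.

**Assumption 2.** The follower has an estimate $\zeta$, unaffected by the sensor attacks, such that $\zeta-x_0\to0$ exponentially.

### D. Malicious FDI Attack Model

The follower measures $y^c=y+a$.

**Assumption 3.** For a fixed $m\ge1$ and some $\varepsilon>0$, the derivative $a^{(m-1)}$ is locally absolutely continuous and $\|a^{(m)}(t)\|\le\varepsilon$ almost everywhere.

The attack class of [1] corresponds to $m=1$.

### E. Main Objective

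A *scheme* is a deterministic causal map that produces the inputs of all followers, and an attack estimate $a^{\rm est}$, from all corrupted outputs. The closed loop must have a unique solution on every interval $[0,t]$. A scheme may be nonlinear, time-varying and centralized, and it may know $\varepsilon$, $x_0$ and $h$. The initial states and attacks of the other agents are held fixed.

**Problem 1.** Determine the optimal uniform ultimate bound
$$J^{\rm tr}=\inf_{\text{schemes}}\ \sup_{M>0}\ \limsup_{t\to\infty}\ \sup\|e(t)\|.$$
The last supremum is over $\|x(0)\|\le M$ and over admissible attacks with $\|a^{(j)}(0)\|\le M$ for $j<m$. Determine also $J^{\rm id}$, defined with $a-a^{\rm est}$ in place of $e$.

**Remark 1.** The measurement is the forced response plus $z(t)=Ce^{At}x(0)+a(t)$. By uniqueness, two scenarios with the same $z$ on $[0,t_1]$ produce the same $u$, $y^c$ and $a^{\rm est}$ on $[0,t_1]$.

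## III. Sharp Spectral Limits for Resilient Output Formation Tracking

### A. Reduction to an Extremal Problem

Let $E_\Lambda$ be the space of real functions in the span of $t^je^{-\lambda t}$, where $\lambda\in\Lambda$ and $j$ is less than its multiplicity. Define
$$R_m(\Lambda)=\max\{|f(0)|:\ f\in E_\Lambda,\ \|f^{(m)}\|_\infty\le1\},\qquad D_m(\Lambda)=(m!\,R_m(\Lambda))^{1/m}.$$
Since $0\notin\Lambda$, differentiation is a bijection of $E_\Lambda$ and of its subspace of bounded functions. Hence $R_m$ is finite. Translation invariance gives
$$\|f\|_\infty\le R_m\|f^{(m)}\|_\infty,\qquad f\in E_\Lambda. \tag{1}$$
Under a change of time scale, $D_m$, $\theta$ and $\rho$ are multiplied by the same factor.

Let $\mathcal K_\nu$ be the space of functions $t^\nu Q(t)e^{-t}$ with $Q$ a real polynomial. We call $k\in\mathcal K_\nu$ a *kernel* if
$$S(s)=1-s^m\hat k(s)$$
vanishes on $\Lambda$ with multiplicity. Equivalently, $\int_0^\infty kf^{(m)}=(-1)^mf(0)$ for all $f\in E_\Lambda$.

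**Lemma 1.** For each $\nu\ge0$, $R_m$ is the infimum of $\|k\|_1$ over the kernels in $\mathcal K_\nu$.

*Proof:* Suppose that $g\in E_\Lambda$ satisfies $|\int kg|\le\|k\|_1$ on $\mathcal K_\nu$. By Hahn–Banach, some $g_1$ with $\|g_1\|_\infty\le1$ defines the same functional on $\mathcal K_\nu$. All derivatives of the Laplace transform of $t^\nu(g-g_1)$ vanish at $s=1$. Thus $g=g_1$, and $\|g\|_\infty\le1$.

In particular, only $g=0$ annihilates $\mathcal K_\nu$, so the natural map $\mathcal K_\nu\to E_\Lambda^*$ is onto. The quotient seminorm on $E_\Lambda^*$ has dual ball $\{g:\|g\|_\infty\le1\}$. Its value at a functional is therefore the maximum of that functional over this ball. Apply this to the functional $f^{(m)}\mapsto(-1)^mf(0)$. ∎

**Theorem 1.** Suppose that $p=1$ and Assumptions 1 and 3 hold.

(a) $J^{\rm id}=\varepsilon R_m$ and $J^{\rm tr}\ge\varepsilon R_m$.

(b) Suppose that $\Lambda$ misses the imaginary axis. For every scheme and $\eta>0$, a single initial state and attack give $\limsup_{t\to\infty}|e(t)|\ge\varepsilon R_m-\eta$. The same holds for $a-a^{\rm est}$.

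(c) Suppose that the follower has one input, $P$ has no zero in $\operatorname{Re}s\ge0$, and Assumption 2 holds. Then $J^{\rm tr}=\varepsilon R_m$.

The values in (a) and (c) are approached by finite-dimensional linear time-invariant schemes that do not use $\varepsilon$.

*Proof:* Since $a-a^{\rm est}=(y^c-a^{\rm est})-y$, Steps (i) and (ii) apply equally to both errors.

*Step (i): lower bound.* Choose $f\in E_\Lambda$ with $f(0)=R_m$ and $\|f^{(m)}\|_\infty\le1$. By observability, $f(t)=Ce^{-At}v$ for some $v$. All derivatives of $f$ are bounded, and hence so is $e^{-At}v$ for $t\ge0$.

For $\tau>0$, let $a_\tau(t)=f(\tau-t)$ on $[0,\tau]$, continued by its Taylor polynomial of degree $m-1$ at $\tau$. The two scenarios
$$x(0)=\pm\varepsilon e^{-A\tau}v,\qquad a=\mp\varepsilon a_\tau$$
are admissible, and their initial data are bounded uniformly in $\tau$. Both have $z=0$ on $[0,\tau]$. By Remark 1, their errors at time $\tau$ differ by $2\varepsilon R_m$. This proves the lower bounds in (a).

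*Step (ii): one trajectory.* In case (b), $f$, its derivatives and $e^{-At}v$ decay exponentially. Fix $\gamma>0$, put $\varepsilon'=\varepsilon/(1+\gamma)$ and $t_j=j\Delta$, and set
$$x(0)=\varepsilon'\sum_{j\ge1}\mu_je^{-At_j}v,\qquad a=-\varepsilon'\sum_{j\ge1}\mu_ja_{t_j},\qquad \mu_j\in\{-1,1\}.$$
For large $\Delta$ we have $\sum_{t_j\ge t}|f^{(m)}(t_j-t)|\le1+\gamma$ for all $t$, and $\sum_{l\ge1}|f(l\Delta)|\le\gamma$. The attack is then admissible.

On $[0,t_j]$, the signal $z$ depends only on $\mu_1,\dots,\mu_{j-1}$. Hence
$$e(t_j)=b_j+\varepsilon'\mu_jR_m+\varepsilon'\sum_{l>j}\mu_lf(t_l-t_j),$$
where $b_j$ depends only on the earlier signs. Choose $\mu_j$ recursively so that $\mu_jb_j\ge0$. Then $|e(t_j)|\ge\varepsilon'(R_m-\gamma)$ for every $j$, which proves (b).

*Step (iii): identification.* Take a kernel with $\nu\ge m$ and put $F=1-S=s^m\hat k$. The transfer function $SP$ is stable. Define
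$$a^{\rm est}=S(s)y^c-(SP)(s)u .$$
Then $a-a^{\rm est}=Fa-S[Ce^{At}x(0)]$. The last term decays exponentially, and $Fa$ equals $k*a^{(m)}$ plus an exponentially decaying term. Both transients are uniform over bounded initial data. Thus $J^{\rm id}\le\varepsilon\|k\|_1$, and Lemma 1 completes (a).

*Step (iv): tracking.* Take $\nu$ so large that $F/P$ is strictly proper. Let $K=F/(PS)$, minimally realized, and apply
$$u=U\zeta+U_hh-K(s)\,[\,y^c-C_0\zeta-y_h\,].$$
The closed-loop maps $S$, $F$, $PS$ and $KS=F/P$ are stable, so the loop is internally stable. With $\bar x=x-Xx_0-X_hh$ and $\tilde\zeta=\zeta-x_0$,
$$\dot{\bar x}=A\bar x+B\big(U\tilde\zeta-K(s)[e+a-C_0\tilde\zeta]\big),\qquad e=C\bar x .$$
Hence $e=-Fa$ up to exponentially decaying terms, and (c) follows as in Step (iii). ∎

**Remark 2.** An estimator that knew $a$ exactly, but only up to time $t-D$, would have worst-case error $\varepsilon D^m/m!$ at time $t$. In this sense $D_m$ is a dead time.

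### B. The Spectral Law

We begin with the upper bound. The idea is to build a function that annihilates $E_\Lambda$ and is concentrated near one time $T$. Every $f\in E_\Lambda$ with bounded derivative must then be small at $T$.

**Proposition 1.** For $m\ge1$ and $\eta\in(0,1)$, there is $c=c(m,\eta)$ such that every spectrum with $\rho=1$ satisfies
$$D_m\le(1+\eta)\Big(\theta+\frac{\ln n}{\pi}\Big)+c .$$

*Proof:* Implied constants depend only on $m$ and $\eta$.

*Step (i): a low-pass factor.* Put
$$Q(\omega)=(1+\gamma)\frac{\omega^{2N}}{\omega^{2N}+(1-2\gamma)^{2N}}+\gamma\frac{\omega^2}{1+\omega^2},\qquad b=1-\gamma .$$
As $N\to\infty$, the integral $\frac1\pi\int_{\mathbb R}Q\omega^{-2}d\omega$ tends to $\frac{2(1+\gamma)}{\pi(1-2\gamma)}+\gamma$. Choose $\gamma$ small and then $N$ large, so that this integral is at most $\frac2\pi(1+\eta)$ and $Q\ge1$ for $|\omega|\ge b$. Also $Q\ge\gamma\omega^2/2$ on $[-1,1]$.

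Partial fractions give a real proper rational function $\varphi$, with poles in $\operatorname{Re}s<0$, such that $\operatorname{Re}\varphi(i\omega)=Q(\omega)$. We have $\varphi(0)=0$, and Poisson's formula gives
$$\frac2\pi\le\varphi'(0)=\frac1\pi\int_{\mathbb R}\frac{Q(\omega)}{\omega^2}d\omega\le\frac2\pi(1+\eta). \tag{2}$$

*Step (ii): a shifted Blaschke product.* Let $\delta=1/n$ and
$$\Pi(s)=\prod_{\lambda\in\Lambda}\frac{1-s/\lambda}{1+s/(\bar\lambda+2\delta)} .$$
On $\operatorname{Re}s\ge-\delta$ we have $|\lambda-s|\le|\bar\lambda+2\delta+s|$. Since $|\lambda|\ge1$, it follows that $|\Pi|\le(1+2/n)^n\le e^2$ there.

Write $\Pi(s)/(2+s)=\hat\beta(s)$. Plancherel's identity on the line $\operatorname{Re}s=-\delta$ gives $\|e^{\delta t}\beta\|_2\lesssim1$. By Cauchy–Schwarz,
$$\|\beta\|_1\lesssim\sqrt n. \tag{3}$$

Let $b_1=(1+b)/2$. For $s=i\omega$ with $|\omega|\le b_1$, put $z_\lambda=\lambda-i\omega$ and $z_\lambda'=\bar z_\lambda+2\delta$. Then $|z'_\lambda|\ge|z_\lambda|\ge(1-b_1)|\lambda|$, and
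$$(\log\Pi)'=-\sum_\lambda\Big(\frac1{z_\lambda}+\frac1{z'_\lambda}\Big),\qquad(\log\Pi)''=-\sum_\lambda\Big(\frac1{z_\lambda}+\frac1{z'_\lambda}\Big)\Big(\frac1{z_\lambda}-\frac1{z'_\lambda}\Big).$$
Now $|1/z_\lambda+1/z'_\lambda|\le2(\operatorname{Re}\lambda+\delta)/|z_\lambda|^2$. Summing over $\lambda$ yields
$$0\le-\Pi'(0)\le\theta+2,\qquad|(\log\Pi)''(i\omega)|\lesssim\theta+2\quad(|\omega|\le b_1). \tag{4}$$

*Step (iii): a concentrated annihilator.* Let $L_0\ge1$ be a constant chosen below; the implied constants in this step do not depend on it. Define
$$L=\tfrac12\ln n+\eta(\theta+\ln n)+L_0,\qquad W(s)=\frac{4\,\Pi(s)\,e^{-L\varphi(s)}}{(2+s)^2},\qquad T=-W'(0).$$
By (2) and (4),
$$\tfrac2\pi L\le T\le\theta+3+\tfrac2\pi(1+\eta)L\lesssim L. \tag{5}$$
The function $W$ is analytic and $O(|s|^{-2})$ on a half-plane that contains the imaginary axis in its interior. Hence $W=\hat w$, where $w$ is real, vanishes for $t<0$ and decays exponentially. Since $W(0)=1$ and $W$ vanishes on $\Lambda$,
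$$\int w=1,\qquad\int wf=0\quad(f\in E_\Lambda). \tag{6}$$

Fix a smooth even cutoff $\chi$, equal to 1 on $[-b,b]$ and supported in $(-b_1,b_1)$. Split $w=w_1+w_2$ on $\mathbb R$, where the two parts have Fourier transforms $\chi(\omega)W(i\omega)$ and $(1-\chi(\omega))W(i\omega)$.

The function $w_2$ is the convolution of $\beta$ with the inverse transform of
$$G_2=\frac{4(1-\chi)e^{-L\varphi(i\omega)}}{2+i\omega}.$$
Here $\|G_2\|_2\lesssim e^{-L}$ and $\|G_2'\|_2\lesssim Le^{-L}$. Also $L-\frac12\ln n\ge\eta L/2$. Thus (F1) and (3) give
$$\|w_2\|_1\lesssim\sqrt{nL}\,e^{-L}\le\sqrt L\,e^{-\eta L/2}\lesssim L^{-1/2}. \tag{7}$$

The transform of $w_1(t+T)$ is $G_1=\chi e^{\psi}$, where $\psi(\omega)=\log W(i\omega)+iT\omega$. We have $\psi(0)=\psi'(0)=0$. On $[-b_1,b_1]$, (4) gives $|\psi''|\lesssim L$, and $|e^\psi|\le e^2e^{-\gamma L\omega^2/2}$. Therefore
$$|G_1'|\lesssim(1+L|\omega|)e^{-\gamma L\omega^2/2},\qquad|G_1''|\lesssim(L+L^2\omega^2)e^{-\gamma L\omega^2/2}.$$
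It follows that $\|G_1'\|_2\lesssim L^{1/4}$ and $\|G_1''\|_2\lesssim L^{3/4}$. Applying (F1) to $G_1'$ gives
$$\int|t-T|\,|w_1(t)|\,dt\lesssim\sqrt L. \tag{8}$$

*Step (iv): conclusion.* Let $f\in E_\Lambda$ satisfy $\|f'\|_\infty\le1$, and extend it by the constant $f(0)$ to $t<0$. The extension is 1-Lipschitz and, by (1), bounded by $R_1$. From (6)–(8),
$$|f(T)|=\Big|\int w(t)\big(f(T)-f(t)\big)dt\Big|\lesssim\sqrt L+R_1L^{-1/2}.$$
Since $|f(0)|\le T+|f(T)|$, we obtain $R_1\le T+c\sqrt L+cR_1L^{-1/2}$. Choosing $L_0$ large gives $R_1\lesssim T$. Consequently,
$$\|f\|_\infty\lesssim T\|f'\|_\infty,\qquad|f(T)|\lesssim\sqrt T\,\|f'\|_\infty\qquad(f\in E_\Lambda).$$

If $\|f^{(m)}\|_\infty\le1$, these two inequalities give $|f^{(j)}(T)|\lesssim T^{m-j-1/2}$ for $j<m$. Taylor's formula at $T$ then yields
$$|f(0)|\le T^m/m!+cT^{m-1/2}.$$
Hence $D_m\le T+c\sqrt T\le(1+\eta)T+c$, with new constants. By (5), $T\le(1+5\eta)(\theta+\frac1\pi\ln n)+c$. Replacing $\eta$ by $\eta/11$ finishes the proof. ∎

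Both asymptotic lower bounds rest on the next lemma. For $T>0$ and a kernel with $\|k\|_1\le T^m/m!$, put
$$V(s)=\frac{S(s)}{(1+Ts)^m}.$$
Then $V$ vanishes on $\Lambda$, and
$$|V|\le2\ \text{ on }\operatorname{Re}s\ge0,\qquad V=\hat v\ \text{ with }\ \|v\|_1\le1+2^m. \tag{9}$$
The first bound uses $|1+Ts|\ge\max(1,|Ts|)$. For the second, $(1+Ts)^{-1}$ is the transform of a probability density, and $s/(1+Ts)$ is the transform of a measure of norm $2/T$.

**Lemma 2.** Consider a sequence of such pairs $(k,T)$. If $\limsup|V(x/T)|\le2e^{-x}$ for every fixed $x>0$, then $\liminf m!\,\|k\|_1/T^m\ge1$.

*Proof:* Put $\kappa(t)=T^{1-m}k(Tt)$. Then $\|\kappa\|_1=\|k\|_1/T^m$ and
$$\hat\kappa(y)=y^{-m}-(1+1/y)^mV(y/T).$$
For $0<\alpha<1$ and $x\ge1$, use Phragmén's test function
$$H(t)=1-\exp\big(-e^{x(\alpha-t)}\big)=\sum_{l\ge1}\frac{(-1)^{l-1}}{l!}e^{lx\alpha}e^{-lxt}.$$
Since $0\le H\le1$, termwise integration gives
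$$\|\kappa\|_1\ge\int_0^\infty H(t)\frac{t^{m-1}}{(m-1)!}dt-2^m\sum_{l\ge1}\frac{e^{lx\alpha}}{l!}\,|V(lx/T)| .$$
By (9), the terms of the sum are dominated by a fixed summable sequence. The upper limit of the sum is therefore at most $2\sum_{l\ge1}e^{-lx(1-\alpha)}/l!$.

As $x\to\infty$, this bound tends to zero and $H\to1$ on $[0,\alpha)$. Thus $\liminf\|\kappa\|_1\ge\alpha^m/m!$. Let $\alpha\to1$. ∎

**Theorem 2.** For $m\ge1$ and $\eta\in(0,1)$, there is $c=c(m,\eta)$ such that every spectrum satisfies
$$(1-\eta)\theta-c\rho\ \le\ D_m\ \le\ (1+\eta)\Big(\theta+\frac\rho\pi\ln n\Big)+c\rho. \tag{10}$$
Moreover, $R_m\ge\rho^m$ and $R_1\ge\theta/2$.

*Proof:* Scale time so that $\rho=1$. The upper bound is Proposition 1.

*Step (i): the lower bound in (10).* If it fails, there is a sequence of spectra with $\theta\to\infty$ and $D_m<(1-\eta)\theta$. Put $T=\theta$. By Lemma 1, there are kernels with $m!\|k\|_1\le((1-\eta)T)^m$. For $y>0$ and $|\lambda|\ge1$,
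$$\Big|\frac{\lambda-y}{\lambda+y}\Big|^2=1-\frac{4y\operatorname{Re}\lambda}{|\lambda+y|^2}\le\exp\Big(-\frac{4y\operatorname{Re}\lambda}{|\lambda|^2(1+y)^2}\Big).$$
By (9) and (F2), $|V(y)|\le2\exp(-y\theta/(1+y)^2)$. Taking $y=x/T$ verifies the hypothesis of Lemma 2, whose conclusion contradicts the choice of $k$.

*Step (ii): the explicit bounds.* The function $f=\operatorname{Re}e^{-\lambda t}$ gives $R_m\ge|\lambda|^{-m}$.

For the last claim, assume $\theta>0$. Give the complex span of the decaying functions in $E_\Lambda$ the $L^2$ inner product, and let $\mathcal Ig(t)=\int_t^\infty g$. For any kernel with $m=1$ we have $\mathcal Ig(t)=\int_0^\infty k(\tau)g(t+\tau)d\tau$. Hence $\|\mathcal I\|\le R_1$. Also $2\operatorname{Re}\langle\mathcal Ig,g\rangle=|\int_0^\infty g|^2$, so $\mathcal I+\mathcal I^*$ is nonnegative and has rank one. Its norm equals its trace, which is $\theta$. ∎

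### C. Followers That Attain the Upper Bound

Let $q$ be an odd prime, $\Omega=\lceil\ln q\rceil$ and $\sigma=q^{-3/2}$. Let $r_j\in\{0,\dots,q-1\}$ be the residue of $j^2$ modulo $q$. Define
$$\omega_j=\frac jq+\frac{r_j}{q^2},\qquad\Gamma_q=\{\sigma\pm i\omega_j:\ q\le j<\Omega q\}.$$
Let $\Lambda_{q,d}$ consist of $\Gamma_q$ and the point 1 with multiplicity $d\ge0$. Then
$$n=2(\Omega-1)q+d,\qquad\rho\le1,\qquad2d\le\theta\le2d+8q^{-1/2}. \tag{11}$$
The last bound follows from $\sum_{j\ge q}q^2/j^2\le2q$.

These poles act as a quadrature rule that is accurate for all times.

**Lemma 3.** Let $q\le j_0<j_1\le\Omega q$ be integers with $j_1-j_0\le q$. For all $t\ge0$,
$$e^{-\sigma t}\Big|\frac1q\sum_{j_0\le j<j_1}e^{-i\omega_jt}-\int_{j_0/q}^{j_1/q}e^{-i\xi t}d\xi\Big|\lesssim q^{-1/2}(\ln q)^{3/2},$$
with an absolute constant.

*Proof:* For $t\ge q^2$, the left side is at most $2e^{-\sqrt q}$. For $t=0$ it vanishes. Otherwise put $y=t/q^2\in(0,1)$. For $0\le r<q$, expand
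$$e^{-iry}=\sum_{l=0}^{q-1}c_le^{2\pi ilr/q},\qquad c_l=\frac1q\sum_{r=0}^{q-1}e^{-ir(y+2\pi l/q)} .$$
The geometric sum bound gives $\sum_l|c_l|\lesssim\ln q$. Since $r_j\equiv j^2\pmod q$,
$$\frac1q\sum_je^{-i\omega_jt}=\frac1q\sum_lc_l\sum_je^{2\pi ilj^2/q-ijt/q}.$$

Let $l\ne0$. Square the inner sum and group the terms by the difference $\nu$ of the two indices. Each group is a geometric sum with ratio $e^{4\pi il\nu/q}$. As $2l$ is invertible modulo $q$, the square is at most
$$q+\sum_{\nu=1}^{q-1}\frac1{\operatorname{dist}(2l\nu/q,\mathbb Z)}\lesssim q\ln q .$$
The terms with $l\ne0$ thus contribute $O(q^{-1/2}(\ln q)^{3/2})$.

Let $I$ denote the integral in the statement. The term $l=0$ equals
$$\frac1{q^2}\sum_{qj_0\le N<qj_1}e^{-iNy}=I\,\frac{iy}{1-e^{-iy}} .$$
Since $|I|\le2/t$, it differs from $I$ by $O(y|I|)=O(q^{-2})$. ∎

**Theorem 3.** Fix $m\ge1$. As $q\to\infty$ through the primes, uniformly in $d\ge0$,
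$$D_m(\Lambda_{q,d})=(1+o(1))\Big(2d+\frac{\ln q}\pi\Big).$$

*Proof:* Put $T=2d+\frac1\pi\ln q$. The upper bound follows from (10) and (11), since $\ln n\le\ln(2\Omega q)+\ln(1+d)=\ln q+o(T)$.

Suppose that $D_m<(1-\eta)T$ along a sequence with $q\to\infty$, for some $\eta>0$. The ratio $d/\ln q$ must stay bounded, for otherwise the lower bound in (10) gives a contradiction. Hence $T$ is comparable to $\ln q$. Implied constants may now depend on $m$ and on this sequence. Choose kernels with $m!\|k\|_1\le((1-\eta)T)^m$, and form $V$ as in (9).

*Step (i): $V$ has small averages.* Integrate Lemma 3 against $v$ and use $V(\sigma+i\omega_j)=0$. For every interval $I\subset[1,\Omega]$ of length at most 1, this gives
$$\Big|\int_IV(\sigma+i\xi)\,d\xi\Big|\lesssim q^{-1/2}(\ln q)^{3/2}. \tag{12}$$
Moving the endpoints of $I$ inward to multiples of $1/q$ costs only $O(1/q)$, because $|V|\le2$.

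*Step (ii): removal of the zero at 1.* Write $V=\Pi_0V_0$, where $\Pi_0(s)=\big(\frac{1-s}{1+s}\big)^d$. By (F2), $|V_0|\le2$ on $\operatorname{Re}s\ge0$.

For $s=\sigma+i\xi$ with $\xi\ge1$ and large $q$, we have $|1/\Pi_0|\le2$ and $|\Pi_0'/\Pi_0|=2d/|1-s^2|\le2d$. Integration by parts shows that (12) holds for $V_0$ with an extra factor $1+d\lesssim\ln q$. By conjugate symmetry, the same bound holds on $[-\Omega,-1]$.

*Step (iii): decay on the real axis.* Put $\ell=T^{-2}$ and
$$G(s)=\frac1{2\ell}\int_{-\ell}^{\ell}V_0(s+\sigma+i\xi)\,d\xi .$$
Then $|G|\le2$ on $\operatorname{Re}s\ge0$. By Step (ii),
$$|G(i\omega)|\lesssim q^{-1/2}(\ln q)^{9/2}\qquad(1+\ell\le|\omega|\le\Omega-\ell).$$

Fix $x>0$ and put $y=x/T$. The Poisson measure of these two bands, seen from $y$, is
$$\frac2\pi\Big(\arctan\frac y{1+\ell}-\arctan\frac y{\Omega-\ell}\Big)=\frac{2y}\pi(1+o(1)).$$
Therefore (F2) gives
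$$|G(y)|\le2\exp\Big(-(1+o(1))\,\frac{y\ln q}\pi\Big).$$

Cauchy's estimate $|V_0'(s)|\le2/\operatorname{Re}s$ gives $|G(y)-V_0(y)|\le2(\sigma+\ell)/y\to0$. Also $|\Pi_0(y)|\le e^{-2dy}$. Combining these bounds, we obtain
$$\limsup|V(x/T)|\le2e^{-x}.$$
Lemma 2 now contradicts the choice of $k$. ∎

**Corollary 1.** Fix $m\ge1$ and $\theta_0>0$. As $n\to\infty$, uniformly for $\theta_0\le\Theta\le2n$,
$$\sup\{D_m(\Lambda):\ |\Lambda|\le n,\ \rho(\Lambda)\le1,\ \theta(\Lambda)\le\Theta\}=(1+o(1))\Big(\Theta+\frac{\ln n}\pi\Big).$$

*Proof:* The upper bound is (10). If $\Theta\ge(\ln n)^2$, take the point 1 with multiplicity $\lfloor\Theta/2\rfloor$ and use the lower bound in (10).

Otherwise, by Bertrand's postulate, take a prime $q$ between $n/(8\ln n)$ and $n/(4\ln n)$, and let $d=\lfloor(\Theta-\theta_0)/2\rfloor$. By (11), $\Lambda_{q,d}$ meets the constraints for large $n$. Theorem 3 gives the claim. ∎

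**Remark 3.** Let $Z$ be an invertible operator on a finite-dimensional real normed space, with spectrum $\Lambda$ and $\|e^{-tZ}\|\le1$ for $t\ge0$. Each kernel with $m=1$ gives $Z^{-1}=\int_0^\infty k(t)e^{-tZ}dt$, so $\|Z^{-1}\|\le R_1(\Lambda)$. When $\Lambda$ misses the imaginary axis, equality holds for $Z=-d/dt$ on $(E_\Lambda,\|\cdot\|_\infty)$. Thus (10) and Corollary 1 also give an asymptotically sharp, trace-dependent, continuous-time counterpart of the resolvent bounds in [10]–[12].

## IV. Limits with Multiple Outputs and Multiple Leaders

Let $p\ge1$, and use Euclidean norms. The multiset $\Lambda$ now consists of the roots of the *minimal* polynomial of $A$ in $\operatorname{Re}s\ge0$. For $p=1$ this agrees with the earlier definition. The reference $y_0$ may be replaced by a fixed convex combination of the outputs of several leaders, as in [1, Problem 2].

**Theorem 4.** Suppose that Assumptions 1 and 3 hold and that $A$ is not Hurwitz.

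(a) $\varepsilon\rho^m\le J^{\rm id}\le\varepsilon R_m(\Lambda)$ and $J^{\rm tr}\ge\varepsilon\rho^m$. The upper bound is an equality for $p$ decoupled copies of a single-output follower.

(b) For every scheme and $\eta>0$, some initial state and admissible attack give $\limsup_{t\to\infty}\|e(t)\|\ge\varepsilon\rho^m-\eta$. The same holds for $a-a^{\rm est}$.

*Proof:* Apply the filter from Step (iii) of Theorem 1 to each output channel. The matrix $S(s)(sI-A)^{-1}$ is stable, and $\|(k*a^{(m)})(t)\|\le\varepsilon\|k\|_1$. This gives the upper bound. For decoupled copies, attacking one copy gives the matching lower bound.

Let $v$ be an eigenvector for some $\lambda\in\Lambda$ with $|\lambda|=1/\rho$. By observability, $Cv\ne0$. Choose the phase of $v$ to maximize $\|\operatorname{Re}Cv\|$, and scale $v$ so that this maximum is $\rho^m$. Then $f(t)=Ce^{-At}\operatorname{Re}v$ satisfies $\|f(0)\|=\rho^m$ and $\|f^{(m)}(t)\|\le1$ for $t\ge0$.

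Step (i) of Theorem 1, which does not depend on the reference, gives the lower bounds in (a). If $\operatorname{Re}\lambda>0$, Step (ii) gives (b), with the signs chosen from the component of $b_j$ along $f(0)$.

If $\operatorname{Re}\lambda=0$, use $x(0)=\pm\varepsilon\operatorname{Re}v$ and $a(t)=\mp\varepsilon f(-t)$ for all $t\ge0$. The two scenarios are indistinguishable. Their errors differ by a periodic signal of amplitude $2\varepsilon\rho^m$, so one of them satisfies (b). ∎

**Remark 4.** The gap in [1] is in the proof of its Proposition 2. The Lyapunov matrix is taken there in the form $\bar C_i^T\bar C_iP_i\bar C_i^T\bar C_i$, with $\bar C_i=[C_i,I_p]$. Its rank is at most $p$, so it cannot be positive definite on the augmented state space. Theorem 4 shows that no other design can restore the conclusion for non-Hurwitz followers.

## V. Illustrative Examples

Throughout this section $m=1$.

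*Case 1: The followers of [1].* All six followers in [1, Section V] have the eigenvalue 1. By Theorem 4, every scheme suffers an ultimate tracking error arbitrarily close to $\varepsilon$, or larger, under some admissible attack. Followers 1–3 have $\Lambda=\{1\}$, so for them $J^{\rm id}=\varepsilon$ exactly. The simulations in [1] use only ramp attacks and do not test this worst case.

*Case 2: A repeated pole.* Let $P(s)=(s-1)^{-d}$, and let Assumption 2 hold. Theorems 1 and 2 give $J^{\rm tr}\ge\varepsilon d$ for every $d$, and $J^{\rm tr}\sim2\varepsilon d$ as $d\to\infty$.

*Case 3: Three nearly identical followers.* Take $P(s)=1/\prod_\lambda(s-\lambda)$ with the poles below, where $q\le j<\Omega q$, and let Assumption 2 hold. The three followers have the same order $n$. For all three, $\rho\to1$ and $\theta\to0$ as $q\to\infty$.

| Poles | $J^{\rm tr}/\varepsilon$ |
|---|---|
| $\sigma\pm i\omega_j$ | $(1+o(1))\,\frac1\pi\ln n$ |
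| $\pm i\omega_j$ | at most $\pi/2$ |
| $\sigma\pm ij/q$ | at most $\pi/2+o(1)$ |

The first row is Theorem 3 with $d=0$. The second is (F3).

For the third, write $f=e^{-\sigma t}F$, where $F$ has period $2\pi q$. If $\|f'\|_\infty\le1$, then $\|F'-\sigma F\|_\infty\le e^{2\pi q\sigma}$. By (F3), $\|F\|_\infty\le\frac\pi2(e^{2\pi q\sigma}+\sigma\|F\|_\infty)$, and $q\sigma\to0$.

Moving each pole by less than $1/q$ therefore changes the optimal error by an unbounded factor. In particular, estimates that are continuous in $\theta$ and $\rho$ at fixed $n$ cannot distinguish arbitrarily close values of these parameters, and the arithmetic of the frequencies has a real effect on the optimum.

## VI. Conclusion

Under sensor attacks with a bounded $m$th derivative, the unstable poles of a single-output follower act as a dead time. Up to a factor arbitrarily close to one and a multiple of $\rho$, this dead time lies between $\theta$ and $\theta+(\rho/\pi)\ln n$, and both ends are attained asymptotically. It determines the optimal identification error. It also determines the optimal tracking error of minimum-phase SISO followers whose leader estimate converges exponentially.

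For nonminimum-phase or multi-output followers, we have proved only lower bounds on the tracking error. The constants $c(m,\eta)$ have not been optimized, and the logarithmic term matters only for followers of high order.

## References

[1] Z. Feng and G. Hu, "Resilient time-varying output formation tracking of linear multi-agent systems against unbounded FDI sensor attacks and unreliable digraphs," arXiv:2105.02427, 2021.

[2] F. Pasqualetti, F. Dörfler, and F. Bullo, "Attack detection and identification in cyber-physical systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[3] A. Eslami and J. Yu, "Resilient control of switched vehicle platoons under false data injection attacks," arXiv:2607.28794, 2026.

[4] A. Stafström, D. Arnström, A. Miksits, and D. Umsonst, "Peak bounds for the estimation error under sensor attacks," arXiv:2602.04568, 2026.

[5] M. A. Dahleh and J. B. Pearson, "$L^1$-optimal compensators for continuous-time systems," *IEEE Trans. Autom. Control*, vol. 32, 1987.

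[6] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*, Plenum, 1977.

[7] J. S. Freudenberg and D. P. Looze, "Right half plane poles and zeros and design tradeoffs in feedback systems," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[8] R. H. Middleton, "Trade-offs in linear control system design," *Automatica*, vol. 27, 1991.

[9] H. Bohr, "Ein allgemeiner Satz über die Integration eines trigonometrischen Polynoms," *Prace Mat.-Fiz.*, vol. 43, 1935.

[10] E. B. Davies and B. Simon, "Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle," *J. Approx. Theory*, vol. 141, 2006.

[11] O. Szehr, "Eigenvalue estimates for the resolvent of a non-normal matrix," arXiv:1305.7208.

[12] O. Szehr and R. Zarouf, "A constructive approach to Schäffer's conjecture," arXiv:1705.10704.

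[13] S. Houache, O. Szehr, and R. Zarouf, "Schäffer's matrix inequality: the exact asymptotic constant," arXiv:2608.20217, 2026.

[14] N. K. Nikolski, "Condition numbers of large matrices, and analytic capacities," *St. Petersburg Math. J.*, vol. 17, 2006.

[15] E. Gluskin, M. Meyer, and A. Pajor, "Zeros of analytic functions and norms of inverse matrices," *Israel J. Math.*, vol. 87, 1994.

[16] H. Queffélec, "Sur un théorème de Gluskin–Meyer–Pajor," *C. R. Acad. Sci. Paris*, 1993.

[17] P. Erdős and P. Turán, "On a problem of Sidon in additive number theory, and on some related problems," *J. London Math. Soc.*, vol. 16, 1941.
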